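\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\CR}{\mathfrak{C}}
\newcommand{\IR}{\mathfrak{I}}
\newcommand{\RR}{\mathfrak{R}}
\newcommand{\TR}{\mathfrak{T}}
\newcommand{\Twyn}{T_{\sf Wyn}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\prt}{\mathrm{prt}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\paragraph}[1]{\smallskip\noindent{\bf #1}~}

\begin{document}
\title{A Converse to Tension Bounds for Independent Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prabhakaran and Prabhakaran showed that tension, a measure of correlation whose
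definition does not mention protocols, lower-bounds the information that each
of two parties must reveal to compute a function. We prove a converse for
independent inputs. If the tension bound permits the rates $(r_1,r_2)$ at error
$\eps$, then a public-coin protocol achieves error $\eps+\delta$, with Alice
sending $O((r_1+1)^2/\delta^4)$ bits and Bob $O((r_2+1)^2/\delta^4)$ bits in
expectation. Thus tension determines the entire trade-off between the two
directions of communication, up to squaring each coordinate. For randomized
outputs, the protocol estimates the output distribution in $\ell_2$. The bound
on the total information extends to any number of parties, with no dependence
on their number.

We also show that the tension bound is not tight up to constant factors. For a
total Boolean function with uniform inputs, it permits the rates $(10k,b)$, and
yet Alice must reveal $\Omega(k^2)$ bits unless Bob reveals more than $2^kb$.
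Here $b$ is much larger than $2^k$, so the example does not show that both
squares are necessary.
\end{abstract}

\section{Introduction}

Lower bounds in communication complexity usually proceed by forgetting most of
what is known about a protocol. The tension bound of Prabhakaran and
Prabhakaran \cite{PP14a} forgets the order of the messages altogether. It gives
a two-dimensional region $\RR$, defined from the joint distribution of the
inputs and the output, such that
\[ \CR\subseteq\IR\subseteq\RR . \]
Here $\CR$ consists of the achievable pairs (bits sent by Alice, bits sent by
Bob), and $\IR$ of the achievable pairs of information costs. Those authors
proposed to use tension in place of information complexity, and to use the
whole region in place of a single number. The reach of this proposal depends
on how much larger $\RR$ can be than $\CR$.

We show that, for independent inputs, \emph{every point of $\RR$ can be turned
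into a protocol}, at the price of squaring each coordinate and slightly
increasing the error. Each party's cost depends only on that party's own
coordinate. So a trade-off that is polynomially bounded in each direction
exists exactly when tension fails to rule it out.

\paragraph{What does the tension bound say?}
Let $X,Y$ be independent inputs and let $Z$ be the output. Call a random
variable $Q$ a \emph{witness} if it determines $Z$, and $X$ and $Y$ remain
independent given $Q$. The transcript of a protocol is a witness. So is the
rectangle containing $(X,Y)$ in a partition into monochromatic rectangles, and
so is the index of a term in a suitable nonnegative factorization. The region
$\RR$ consists of the pairs that dominate $(I(X;Q),I(Y;Q))$ for some witness.
A witness comes with no procedure by which the parties could find it. Our task
is to learn its output anyway.

\subsection{Overview of Results and Techniques}

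There are three results, all for independent inputs.
\begin{enumerate}
\item \emph{A converse} (Theorem~\ref{thm:main}). From $(r_1,r_2)\in\RR$ we get
a public-coin protocol in which party $i$ sends at most
$5r_i(r_i+2)/\delta^4$ bits in expectation. The parties learn the conditional
distribution of $Z$ given their inputs, with root-mean-square $\ell_2$ error
$\delta$. For a function, with any range, this adds at most $\delta$ to the
error probability.
\item \emph{A gap} (Theorem~\ref{thm:gap}). There is a total Boolean function
with $(10k,b)\in\RR$ for which Alice must reveal $\Omega(k^2)$ bits, unless Bob
reveals more than $2^kb$. Both the $k^2$ and, up to the constant in the
exponent, the $2^k$ are optimal for this function.
\item \emph{Many parties} (Theorem~\ref{thm:many}). A witness carrying $r$ bits
of information about the inputs of $m$ parties yields a blackboard protocol
revealing $O(r^2/\delta^4)$ bits, whatever $m$ is.
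\end{enumerate}
The first result also gives protocol compression and a direct sum theorem that
treat the two directions separately, each with quadratic loss. It further gives
an average-case analogue of Yannakakis's theorem for real matrices
(Corollaries~\ref{cor:fn}--\ref{cor:static}).

We make no claim for correlated inputs. For a randomized output with range
$\mathcal Z$, passing from $\ell_2$ error to statistical distance loses a
factor of order $\sqrt{|\mathcal Z|}$. The first two results do not match:
when $r_1\ll r_2$, we do not know whether Bob's cost can be lowered to
$O((r_1+1)(r_2+1))$. We also do not determine the best exponent relating
$r_1+r_2$ to the total communication.

\subsubsection*{From a Witness to a Protocol}

Alice cannot sample $Q$, but she can sample a \emph{replica} $Q_A$ from the
distribution of $Q$ given $X$. Announcing it costs about $I(X;Q)$ bits. It
lowers $I(X;Q)$ by exactly $I(Q;Q_A)$, and it does not raise $I(Y;Q)$. Hence she
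can announce only $r_1/\theta$ replicas that each make progress $\theta$. The
same holds for Bob and his replicas $Q_B$.

The main point is that, when neither party can make progress, the output
distribution is already known. Let $K_A$ and $K_B$ be the densities of
$(Q,Q_A)$ and $(Q,Q_B)$ with respect to two independent copies of $Q$. Then the
product $K_AK_B$ is the density of two samples of $Q$ drawn given \emph{both}
inputs. Even if $K_A$ and $K_B$ are close to $1$ in $L_1$, we cannot bound
their product from above. We can bound it from below, and because it is a
probability density, that is enough. The argument never needs two rectangles
to be disjoint. This is why it tolerates errors and randomized outputs.

\subsubsection*{Tension vs.\ Information Complexity}

A witness may use the end of a computation to choose how to begin it. In our
example the parties walk down a binary tree, reading one entry of a large table
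of Bob's at each node. Alice holds a block of bits for each leaf, and revealing
it shrinks every table on the path to that leaf. A witness reveals just the
block of the leaf that is eventually reached. A protocol must shrink each table
before it knows which way the walk will turn, so at every level a constant
fraction of Alice's effort is spent on the wrong subtree.

\subsection{Related Work}

The tension region was introduced in \cite{PP14b} and applied to information
complexity in \cite{PP14a}. Rajakrishnan, Rajan and Prabhakaran \cite{RRP16}
gave an example where the bound is exact, and noted that it is not always so.
For independent inputs, witnesses are the pseudotranscripts of \cite{PP16}.

The closest earlier result is that of Harsha, Jain and Radhakrishnan
\cite{HJR16}. For Boolean functions and product distributions, they achieve
error $0.49$ with $O((\log\prt_{1/8}\cdot\log\log\prt_{1/8})^2)$ bits, where
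$\prt$ is the partition bound \cite{JK10}. Our hypothesis is weaker, since it
concerns one input distribution and only average cost and error. Our conclusion
nearly preserves the error, has no $\log\log$ factor, covers randomized
outputs, and separates the two directions.

Kol \cite{Kol16} and Sherstov \cite{She16} compress protocols under product
distributions, the latter to $O(I\log^2I)$ bits for information cost $I$; see
\cite{Comp26} for recent work on general distributions. Such results start from
a protocol, which a witness need not provide. For the total communication of a
given protocol, Sherstov's bound is better than ours. Ramamoorthy and Rao
\cite{RR15} study asymmetric compression, and one of their bounds is linear in
one party's information and exponential in the other's.
Proposition~\ref{prop:oneway} is the analogue of that bound for witnesses.
Two-dimensional bounds from the sizes of rectangles go back to the richness
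method \cite{MNSW98}.

Making progress by announcing a certificate is an idea of Aho, Ullman and
Yannakakis \cite{AUY83,Yan91}. Smyth \cite{Smy02} proved an average-case
statement of this kind for decision trees. Our potential argument is modelled
on the pinning, or correlation rounding, lemmas of Montanari \cite{Mon08} and
Raghavendra and Tan \cite{RT12}. The tree in our example follows the halving
adversary for online set cover \cite{AAABN09}. A nearly quadratic gap between
rectangle partitions and worst-case randomized communication is known
\cite{ABB16}. Our gap is of a different kind: it holds for uniform inputs and
concerns one direction of communication.

\section{Preliminaries}

\paragraph{Notation.}
Inputs and outputs have finite alphabets, and $X,Y$ are always independent.
Logarithms are to base $2$. We write $U-V-W$ when $I(U;W|V)=0$, and
$t_+=\max(t,0)$. Let $\Delta(U;V)$ be the statistical distance between $p_{UV}$
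and $p_U\times p_V$. If $K$ is the density of the former with respect to the
latter, then $\Delta(U;V)=\E(1-K)_+$, the expectation being under
$p_U\times p_V$. Pinsker's inequality gives
$\Delta(U;V)^2\le\frac{\ln2}{2}I(U;V)$.

\paragraph{Protocols.}
A protocol may use private and public coins, and halts with probability one.
Its transcript $\Pi$ includes the public coins. The transcript so far
determines who sends the next bit, and the full transcript determines the
output. We write $\Pi_{\le s}$ for the public coins and the first $s$ bits.
Given the public coins, the probability of any partial transcript is a function
of $x$ times a function of $y$. Hence $X-\Pi_{\le s}-Y$. In particular the
\emph{information costs} $I(X;\Pi|Y)$ and $I(Y;\Pi|X)$ equal $I(X;\Pi)$ and
$I(Y;\Pi)$.

For a function $f$, consider the protocols that err with probability at most
$\eps$ on $(X,Y)$. Let $\CR^\eps(f)$ be the upward closure of their pairs of
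expected numbers of bits sent by Alice and by Bob. Let $\IR^\eps(f)$ be the
upward closure of their pairs of information costs.

We use one-shot channel simulation \cite{HJMR10}, in the following form.
\begin{proposition}[Li and El Gamal \cite{LE18}]\label{prop:sim}
Let $U,V$ be jointly distributed. Using public coins, a sender who holds $U$
can send one prefix-free message, after which everyone knows a sample from
$p_{V|U}$. Its expected length is at most $I+\log(I+1)+5\le\frac52I+5$, where
$I=I(U;V)$.
\end{proposition}

\subsection{Tension}

The slice of the tension region that is relevant for independent inputs is
\[ \TR_0(XZ;YZ)=\{(r_1,r_2):\exists Q,\ XZ-Q-YZ,\ I(XZ;Q|YZ)\le r_1,\
I(YZ;Q|XZ)\le r_2\}. \]
The alphabet of $Q$ can be taken finite \cite{PP14b}. The \emph{Wyner tension}
$\Twyn(XZ;YZ)$ is the infimum of $r_1+r_2$ over this slice. The outer bound of
\cite{PP14a}, denoted there by $\widetilde\RR$, is the translate
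\[ \RR(Z)=\big(I(X;Z|Y),\,I(Y;Z|X)\big)+\TR_0(XZ;YZ). \]
The condition $XZ-Q-YZ$ says precisely that $Q$ is a \emph{witness}: $X-Q-Y$,
and $Z=z(Q)$ for some function $z$. For a witness,
\[ I(X;Z|Y)+I(XZ;Q|YZ)=I(X;Q|Y)=I(X;Q), \]
and symmetrically. Therefore
\begin{equation}\label{eq:region}
\RR(Z)=\{(r_1,r_2):\text{some witness $Q$ has } I(X;Q)\le r_1,\
I(Y;Q)\le r_2\}.
\end{equation}
Let $\RR^\eps(f)$ be the union of $\RR(Z)$ over all $Z$ with
$\Pr[Z\ne f(X,Y)]\le\eps$. In this notation the bound of \cite{PP14a} is
$\CR^\eps(f)\subseteq\IR^\eps(f)\subseteq\RR^\eps(f)$.

\section{Tension vs.\ Communication Complexity}

In this section we convert a witness into a protocol. The coins of the protocol
are independent of $(X,Y,Q)$, so its transcript $M$ satisfies $M-XY-Q$. The
vector $p_{Z|M}$ is a function of the transcript, and both parties can compute
it.

\begin{theorem}\label{thm:main}
Let $X,Y$ be independent, let $(r_1,r_2)\in\RR(Z)$, and let $0<\delta\le1$.
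There is a private-coin protocol whose transcript $M$ has the following
properties.
\begin{enumerate}
\item[(a)] $\E\,\|p_{Z|XY}-p_{Z|M}\|_2^2\le\delta^2$.
\item[(b)] $I(X;M|Y)\le2r_1^2/\delta^4$ and $I(Y;M|X)\le2r_2^2/\delta^4$.
\item[(c)] With public coins, $M$ can be generated exactly in at most
$1+4\min(r_1,r_2)/\delta^4$ rounds, with party $i$ sending at most
$5r_i(r_i+2)/\delta^4$ bits in expectation.
\end{enumerate}
\end{theorem}

We first isolate the inequality that tells the protocol when to stop.

\begin{lemma}\label{lem:replica}
Let $X,Y$ be independent and let $Q$ be a witness for $Z$. Using fresh
randomness, draw $Q_A$ from $p_{Q|X}$, $Q_B$ from $p_{Q|Y}$, and $Q'$ from
$p_{Q|XY}$. Then
\[ \E\,\|p_{Z|XY}-p_Z\|_2^2\ \le\ \Delta(Q;Q')\ \le\
\Delta(Q;Q_A)+\Delta(Q;Q_B). \]
\end{lemma}

\begin{proof}
The left side equals $\Pr[z(Q)=z(Q')]-\sum_zp_Z(z)^2$. This is the difference
between the probabilities of one event under $p_{QQ'}$ and under
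$p_Q\times p_{Q'}$, which gives the first inequality.

Put $a_q(x)=p(x|q)/p(x)$ and $b_q(y)=p(y|q)/p(y)$. As $X$ and $Y$ are
independent both with and without conditioning on $Q$,
\begin{equation}\label{eq:factor}
p(q|x)=p(q)a_q(x),\qquad p(q|y)=p(q)b_q(y),\qquad
p(q|x,y)=p(q)a_q(x)b_q(y).
\end{equation}
Define $K_A(q,q')=\E[a_q(X)a_{q'}(X)]$ and $K_B(q,q')=\E[b_q(Y)b_{q'}(Y)]$.
By \eqref{eq:factor} and the independence of $X$ and $Y$, the densities of
$(Q,Q_A)$, $(Q,Q_B)$ and $(Q,Q')$ with respect to $p_Q\times p_Q$ are $K_A$,
$K_B$ and $K_AK_B$. For $s,t\ge0$ we have
\[ st\ge\min(s,1)\min(t,1)\ge1-(1-s)_+-(1-t)_+ . \]
Hence $\E(1-K_AK_B)_+\le\E(1-K_A)_++\E(1-K_B)_+$, which is the second
inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a witness $Q$ as in \eqref{eq:region}, and let $\theta=\delta^4/2$. We
build the protocol one message at a time, starting from the empty transcript.

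Let $M$ be the transcript built so far. Since $p(m|x,y,q)=u_m(x)v_m(y)$ for
some $u_m,v_m$, we have
\[ p(x,y,q,m)=p(x)u_m(x)\cdot p(y)v_m(y)\cdot p(q|x,y)
=p(q)\cdot p(x|q)u_m(x)\cdot p(y|q)v_m(y). \]
So, conditioned on any value of $M$, the inputs are independent, $Q$ is a
witness, and $p_{Q|XY}$ is unchanged.

Let $Q_A$ be drawn from $p_{Q|XM}$ and $Q_B$ from $p_{Q|YM}$, with fresh coins.
Alice can sample the first and Bob the second. Extend the protocol as follows.
\begin{itemize}
\item If $I(Q;Q_A|M)\ge\theta$, Alice sends $Q_A$.
\item Otherwise, if $I(Q;Q_B|M)\ge\theta$, Bob sends $Q_B$.
\item Otherwise, the protocol ends.
\end{itemize}
These mutual informations are averages over $M$. The order of the speakers is
therefore fixed in advance.

Suppose Alice speaks. Since $Q_A-XM-YQ$,
\begin{align*}
I(X;Q|M,Q_A)&=I(XQ_A;Q|M)-I(Q_A;Q|M)\le I(X;Q|M)-\theta,\\
I(Y;Q|M,Q_A)&\le I(Y;Q|M)+I(Y;Q_A|Q,M)=I(Y;Q|M).
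\end{align*}
The last step uses $I(Y;Q_A|Q,M)\le I(Y;X|Q,M)=0$. The symmetric statements
hold when Bob speaks. Thus $I(X;Q|M)\le r_1$ and $I(Y;Q|M)\le r_2$ at all
times, and party $i$ sends at most $r_i/\theta=2r_i/\delta^4$ messages.

When the protocol ends, apply Lemma~\ref{lem:replica} conditioned on each value
of $M$, and average. By Pinsker's and Jensen's inequalities,
\[ \E\,\|p_{Z|XY}-p_{Z|M}\|_2^2\le2\sqrt{\tfrac{\ln2}{2}\,\theta}\le\delta^2 . \]
This proves (a).

Bob's messages contribute nothing to $I(X;M|Y)$. The triples $(X,M,Q_A)$ and
$(X,M,Q)$ have the same distribution, so each of Alice's messages contributes
\[ I(X;Q_A|M,Y)\le I(X;Q_A|M)=I(X;Q|M)\le r_1 . \]
Together with the symmetric bound, this proves (b).

For (c), send each message by Proposition~\ref{prop:sim}, applied to the
distribution conditioned on the current value of $M$, with fresh public coins.
The joint distribution of $(X,Y,M)$ is preserved. Each message of party $i$
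costs at most $\frac52r_i+5$ bits in expectation. Merging consecutive messages
of the same party gives the bound on the rounds.
\end{proof}

\begin{corollary}\label{cor:fn}
Let $X,Y$ be independent and let $f$ have any finite range. If
$(r_1,r_2)\in\RR^\eps(f)$, and in particular if $(r_1,r_2)\in\IR^\eps(f)$, then
for $0<\delta\le1$,
\[ \Big(\frac{5r_1(r_1+2)}{\delta^4},\ \frac{5r_2(r_2+2)}{\delta^4}\Big)
\in\CR^{\eps+\delta}(f). \]
Suppose that $f$ is Boolean, and let $T$ be the infimum of $\Twyn(XZ;YZ)$ over
binary $Z$ with $\Pr[Z\ne f(X,Y)]\le\eps$. Then the expected total
communication complexity is at least $T$ at error $\eps$, and at most
$5(T+2)(T+4)/\delta^4$ at error $\eps+\delta$.
\end{corollary}

\begin{proof}
Run the protocol of Theorem~\ref{thm:main}, and use public coins to output a
sample from $p_{Z|M}$. The probability of success is
\[ \E\,p_{Z|M}(f(X,Y))\ge\E\,p_{Z|XY}(f(X,Y))-\E\,\|p_{Z|XY}-p_{Z|M}\|_2
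\ge1-\eps-\delta . \]
For binary $Z$, the translation from $\TR_0$ to $\RR(Z)$ is at most $1$ in each
coordinate, which gives the upper bound in terms of $T$. The lower bound is
that of \cite{PP14a}.
\end{proof}

\begin{corollary}\label{cor:sum}
Consider $n$ independent copies of the independent pair $(X,Y)$. Suppose a
protocol computes $f$ on each copy with error at most $\eps$, and party $i$
sends at most $nr_i$ bits in expectation. Then the conclusion of
Corollary~\ref{cor:fn} for $(r_1,r_2)$ holds for a single copy.
\end{corollary}

\begin{proof}
Let $\Pi$ be the transcript and let $J$ be uniform in $[n]$. Then $Q=(\Pi,J)$
is a witness for the $J$th output, with inputs $(X_J,Y_J)$. Moreover
$I(X_J;Q)=\frac1n\sum_jI(X_j;\Pi)\le\frac1nI(X^n;\Pi)\le r_1$, and likewise
for Bob. So $(r_1,r_2)\in\RR^\eps(f)$.
\end{proof}

Recall that $\prt_\eps(f)$ is the least total weight of a family of labelled
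rectangles such that each input is covered with weight exactly $1$, of which at
most $\eps$ is wrongly labelled \cite{JK10}.

\begin{corollary}\label{cor:static}
For independent inputs and $0<\delta\le1$, each of the following tasks has a
public-coin protocol with at most $5L(L+2)/\delta^4$ bits in expectation.
\begin{enumerate}
\item[(a)] Computing $f$ with error $\eps+\delta$, where $L=\log\prt_\eps(f)$.
\item[(b)] Estimating $P(X,Y)$ with root-mean-square error $\delta$, where $P$
has entries in $[0,1]$, both $P$ and $1-P$ have nonnegative rank at most $R$,
and $L=\log(2R)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), let $Q$ be a labelled rectangle containing $(X,Y)$, drawn according to
an optimal weighting $w$. Its conditional distribution has divergence exactly
$L$ from $w/\|w\|_1$, so $I(XY;Q)\le L$. In (b), the two factorizations give
$1=\sum_{q\le2R}u_q(x)v_q(y)$. Let $p(q|x,y)=u_q(x)v_q(y)$, and let $Z$
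indicate that $Q$ comes from the factorization of $P$. Again $I(XY;Q)\le L$.
In both cases $Q$ is a witness and $I(X;Q)+I(Y;Q)=I(XY;Q)$. Apply
Corollary~\ref{cor:fn} and Theorem~\ref{thm:main} respectively.
\end{proof}

\paragraph{Remark:}
In Corollaries~\ref{cor:fn}--\ref{cor:static}, a protocol for a function can be
cut off when a party exceeds $1/\delta$ times its expected cost. This gives
worst-case bounds, and adds at most $2\delta$ to the error.

\section{Separating Tension from Information Complexity}

Next we show that $\RR$ and $\IR$ are not within a constant factor of each
other. This holds even when the witness is a partition into monochromatic
rectangles.

\begin{theorem}\label{thm:gap}
For every $k\ge12$ there are a total Boolean function $f$ and a number $b$ such
that, for uniformly distributed inputs:
\begin{enumerate}
\item[(a)] $(10k,b)\in\RR^0(f)$;
\item[(b)] $(9k^2+k,b)\in\CR^0(f)$;
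\item[(c)] if $(s_1,s_2)\in\IR^{1/10}(f)$ and $s_2\le2^kb$, then
$s_1\ge k^2/80-2k$.
\end{enumerate}
Here $b=k+k2^{-9k}W$, where $W=2^{9k2^k}$.
\end{theorem}

\begin{proof}
A \emph{node} is a binary string $v$ of length less than $k$, and a
\emph{leaf} is a string $t\in\{0,1\}^k$. A \emph{block} consists of $9k$ bits.
Alice holds a block $x_t$ for every leaf $t$. She also holds a block $x_{v,t}$
for every node $v$ and every leaf $t$ that does not extend $v$. The
\emph{address} $A_v$ of a node is the tuple of $2^k$ blocks
\[ A_v[t]=\begin{cases}x_t&\text{if $t$ extends $v$,}\\
x_{v,t}&\text{otherwise.}\end{cases} \]
It is uniform on a set of size $W$. For every node $v$, Bob holds a table $Y_v$
with one bit for each possible address. Let $V_0$ be the empty string, and
obtain $V_{j+1}$ by appending the bit $Y_{V_j}[A_{V_j}]$ to $V_j$. The walk ends
at the leaf $L=V_k$, and $f$ is the last bit of $L$.

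\paragraph{The upper bounds.}
Let $Q$ consist of $L$, the block $x_L$, and the entries $Y_{V_j}[a]$ for all
$j<k$ and all $a$ with $a[L]=x_L$. Fix a value $q$ of $Q$, with leaf $t$ and
block $\xi$. The event $Q=q$ is the conjunction of two conditions. Bob's tables
must contain the listed entries. Alice must have $x_t=\xi$, and the listed
entries at her addresses must spell out $t$. So the event is a rectangle, and
$Q$ is a witness. We have $I(X;Q)=H(Q|Y)\le10k$ and $I(Y;Q)=H(Q|X)\le b$, which
proves (a).

For (b), at the current node $v$ Alice sends $x_t$ for the first leaf $t$ below
$v$. Bob sends the $2^{-9k}W$ entries of $Y_v$ whose addresses have this block
in position $t$. Alice announces the entry at $A_v$, and they move on.

\paragraph{The lower bound.}
Fix a protocol $\Pi$ with error at most $1/10$ and $I(Y;\Pi)\le2^kb$. For a
node $v$ of length $j$, split its address into halves $A_v=(A_v^0,A_v^1)$,
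where $A_v^c$ consists of the blocks $A_v[t]$ with $t_{j+1}=c$. Each half takes
$N=\sqrt W$ values. Let $P_j$ be the half of $A_{V_j}$ with $c=L_{j+1}$, and
let $O_j$ be the other half.

For each fixed value of $X$, the leaf $L$ is uniform, because each step reads a
new table. So $X$ is uniform given $L$. Given $L$, the blocks in $O_j$ occur
neither in $P_j$ nor in any of the later addresses
$A_{>j}=(A_{V_{j+1}},\dots,A_{V_{k-1}})$. By the chain rule and this
independence,
\begin{equation}\label{eq:chain}
I(X;\Pi)+k\ \ge\ I(X;\Pi|L)\ \ge\ \sum_{j<k}I(O_j;\Pi|L,P_j,A_{>j})\ \ge\
\sum_{j<k}I(O_j;\Pi|L,P_j).
\end{equation}
It suffices to show that each term on the right is at least $k/80-1$.

We associate two times with each node $v$. Put $\lambda=2^{2k}$, and define
\[ \rho^c_s(o)=N\cdot\Pr[A_v^{1-c}=o\mid A_v^c,\Pi_{\le s}]. \]
Let $\tau_v$ be the first time $s$ at which $\rho^c_s(A_v^{1-c})>\lambda$ for
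some $c$. This is when Alice has revealed much about one half of the address,
given the other half.

Let $Y_{-v}$ denote all the tables other than $Y_v$, and let $\cF_s$ be
generated by $Y_{-v}$ and $\Pi_{\le s}$. Given $\cF_s$, the variables $X$ and
$Y_v$ are independent. For an address $a$, let $\sigma(a)$ be the first time $s$
at which $\Pr[Y_v[a]=1\mid\cF_s]\notin[\frac14,\frac34]$. Put
$\sigma_v=\sigma(A_v)$. This is when Bob has exposed the relevant entry. Times
that never occur are $\infty$. The next claim, proved in
Appendix~\ref{app:proofs}, says that Bob rarely gets there first.

\begin{claim}\label{clm:race}
For every node $v$, $\Pr[\sigma_v<\infty\text{ and }\sigma_v\le\tau_v]
\le(12k+1)2^{-2k}$.
\end{claim}

Fix $j<k$. Call a node $v$ of length $j$ \emph{pivotal} if continuing the walk
from its two children gives different outputs. Whether $V_j=v$, and whether $v$
is pivotal, are both determined by $(X,Y_{-v})$. The node $V_j$ is pivotal with
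probability at least $\frac12$. Indeed, for $j=k-1$ it always is. For smaller
$j$, the two outputs are independent uniform bits, even given $X$ and the tables
above $v$.

Suppose $V_j=v$ is pivotal and $\sigma_v=\infty$. Given $(X,Y_{-v},\Pi)$, the
bit $Y_v[A_v]$ then takes each value with probability at least $\frac14$. So the
protocol errs with conditional probability at least $\frac14$. It follows that
$\Pr[\sigma_{V_j}<\infty]\ge\frac12-\frac4{10}=\frac1{10}$. Summing
Claim~\ref{clm:race} over the nodes of length $j$, and using $k\ge12$, we get
\[ \Pr[\tau_{V_j}<\sigma_{V_j}]\ge\tfrac1{10}-(12k+1)2^{-k}\ge\tfrac1{20}. \]

The event $\{V_j=v,\ \tau_v=s<\sigma_v\}$ is determined by $X$ and $\cF_s$. On
this event, pick a $c$ with $\rho^c_s(A_v^{1-c})>\lambda$. Given $X$ and
$\cF_s$, the walk turns to the child $c$ with probability at least $\frac14$.
Consequently the event
\[ \mathcal E=\big\{\,\rho^c_s(O_j)>\lambda\text{ for some $s$, where }
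v=V_j\text{ and }c=L_{j+1}\,\big\}, \]
which is determined by $(O_j,P_j,L,\Pi)$, has probability at least $1/80$.

Now replace $O_j$ by a uniform $\widetilde O$ that is independent of everything
else. For fixed $v$ and $c$, the sequence $\rho^c_s(\widetilde O)$ is a
nonnegative martingale starting at $1$. It exceeds $\lambda$ with probability at
most $1/\lambda$. There are at most $2^k$ pairs $(v,c)$, so after the
replacement $\mathcal E$ has probability at most $2^{-k}$. Since $O_j$ is
uniform given $(L,P_j)$, the divergence between these two experiments is
$I(O_j;\Pi|L,P_j)$. Applying data processing to the indicator of $\mathcal E$,
\[ I(O_j;\Pi|L,P_j)\ge\tfrac1{80}\log2^k-1 . \]
With \eqref{eq:chain}, this proves (c).
\end{proof}

An exponential factor in Bob's cost is the most that any such example can
force, even if Alice sends only one bit.

\begin{proposition}\label{prop:oneway}
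Let $X,Y$ be independent, let $Z$ be binary with $\Pr[Z\ne f(X,Y)]\le\eps$, and
let $(r_1,r_2)\in\RR(Z)$. For $0<\delta\le1$ and
$n=\lceil2^{(r_1+1)/\delta}/\delta^2\rceil$, we have
$(1,\,n(\frac52r_2+5))\in\CR^{\eps+2\delta}(f)$.
\end{proposition}

\begin{proof}
Use the notation of \eqref{eq:factor}, and put $\Lambda=2^{(r_1+1)/\delta}$.
The mean of $\log a_Q(X)$ is $I(X;Q)\le r_1$. Its negative part has mean less
than $1$, because $t\log(1/t)<1$. Hence $\Pr[a_Q(X)>\Lambda]\le\delta$.

Bob sends $n$ independent samples $Q_i$ from $p_{Q|Y}$, using
Proposition~\ref{prop:sim}. Alice computes
\[ \widehat P=\frac1n\sum_ia_{Q_i}(X)\,\one[a_{Q_i}(X)\le\Lambda,\ z(Q_i)=1]. \]
We have $p(q|x,y)=p(q|y)a_q(x)$. So, given the inputs, $\widehat P$ has mean
$\Pr[Z=1,\,a_Q(X)\le\Lambda\mid X,Y]$ and variance at most
$\Lambda/n\le\delta^2$. Thus $\E\,|\widehat P-\Pr[Z=1|X,Y]|\le2\delta$. Alice
announces $1$ with probability $\min(1,\widehat P)$, and $0$ otherwise.
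\end{proof}

\section{Bounding Information Using Multi-Party Tension}

Let $m$ parties hold independent inputs $X=(X_1,\dots,X_m)$ and communicate on a
blackboard. A \emph{witness} is now a variable $Q$ that determines $Z$, and
given which the $X_i$ are mutually independent. Repeating the proof of
Lemma~\ref{lem:replica} would add up $m$ statistical distances, and so lose a
power of $m$. The following lemma avoids this loss. It is proved in
Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:product}
Let $K_1,\dots,K_m$ be nonnegative random variables such that
$\E\prod_{i\in S}K_i=1$ for every $S\subseteq[m]$. Then
\[ \E\Big(1-\prod_iK_i\Big)_+\le9\Big(\sum_i\E[K_i\ln K_i]\Big)^{1/2}. \]
\end{lemma}

\begin{theorem}\label{thm:many}
Let $X_1,\dots,X_m$ be independent and let $Q$ be a witness for $Z$. Put
$r_i=I(X_i;Q)$ and $r=\sum_ir_i=I(X;Q)$. For $0<\delta\le1$, there is a
blackboard protocol whose transcript $M$ satisfies
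\[ \E\,\|p_{Z|X}-p_{Z|M}\|_2^2\le\delta^2,\qquad
I(X_i;M)\le81\,r_i\,r/\delta^4\quad\text{for every }i . \]
In particular $I(X;M)\le81r^2/\delta^4$. With public coins, $M$ can be generated
with $O(r(r+m)/\delta^4)$ bits in expectation.
\end{theorem}

\begin{proof}
Given the transcript $M$ so far, let $Q_i$ be a fresh sample from
$p_{Q|X_iM}$. As long as some party with $r_i>0$ has
$I(Q;Q_i|M)\ge\theta_i:=\delta^4r_i/(81r)$, the first such party writes $Q_i$.
As in the proof of Theorem~\ref{thm:main}, conditioning on $M$ leaves the inputs
independent and $Q$ a witness. A message of party $i$ lowers $I(X_i;Q|M)$ by at
least $\theta_i$, and raises no $I(X_j;Q|M)$. So party $i$ writes at most
$81r/\delta^4$ messages, each revealing at most $r_i$ bits. This gives the
information bounds, and Proposition~\ref{prop:sim} gives the communication
bound.

A party with $r_i=0$ always has $I(Q;Q_i|M)=0$. Hence, at the end,
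$\sum_iI(Q;Q_i|M)\le\delta^4/81$. Condition on a value of $M$, and let $K_i$ be
the density of $(Q,Q_i)$ with respect to $p_Q\times p_Q$. The computation in
Lemma~\ref{lem:replica} shows that $\prod_{i\in S}K_i$ is the density of $Q$
together with a fresh sample drawn given $(X_i)_{i\in S}$. So this product has
mean $1$. Also $\E[K_i\ln K_i]\le I(Q;Q_i)$. The first inequality of
Lemma~\ref{lem:replica} does not depend on the number of parties. Combining it
with Lemma~\ref{lem:product}, and averaging over $M$, bounds the squared error
by $9\sqrt{\delta^4/81}=\delta^2$.
\end{proof}

\begin{thebibliography}{AAABN09}\small

\bibitem[AAABN09]{AAABN09} N.~Alon, B.~Awerbuch, Y.~Azar, N.~Buchbinder and
J.~Naor. The online set cover problem. \emph{SIAM J. Comput.} 39(2), 2009.

\bibitem[ABB+16]{ABB16} A.~Anshu, A.~Belovs, S.~Ben-David, M.~G\"o\"os,
R.~Jain, R.~Kothari, T.~Lee and M.~Santha. Separations in communication
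complexity using cheat sheets and information complexity. \emph{FOCS}, 2016.

\bibitem[ATC26]{Comp26} An almost tight compression for interactive
communication. arXiv:2612.20520, 2026.

\bibitem[AUY83]{AUY83} A.~Aho, J.~Ullman and M.~Yannakakis. On notions of
information transfer in VLSI circuits. \emph{STOC}, 1983.

\bibitem[HJMR10]{HJMR10} P.~Harsha, R.~Jain, D.~McAllester and
J.~Radhakrishnan. The communication complexity of correlation. \emph{IEEE
Trans. Inform. Theory} 56(1), 2010.

\bibitem[HJR16]{HJR16} P.~Harsha, R.~Jain and J.~Radhakrishnan. Partition bound
is quadratically tight for product distributions. \emph{ICALP}, 2016.

\bibitem[JK10]{JK10} R.~Jain and H.~Klauck. The partition bound for classical
communication complexity and query complexity. \emph{CCC}, 2010.

\bibitem[Kol16]{Kol16} G.~Kol. Interactive compression for product
distributions. \emph{STOC}, 2016.

\bibitem[LE18]{LE18} C.~T. Li and A.~El Gamal. Strong functional representation
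lemma and applications to coding theorems. \emph{IEEE Trans. Inform. Theory}
64(11), 2018.

\bibitem[MNSW98]{MNSW98} P.~B. Miltersen, N.~Nisan, S.~Safra and A.~Wigderson.
On data structures and asymmetric communication complexity. \emph{J. Comput.
Syst. Sci.} 57(1), 1998.

\bibitem[Mon08]{Mon08} A.~Montanari. Estimating random variables from random
sparse observations. \emph{European Trans. Telecommunications} 19(4), 2008.

\bibitem[PP14a]{PP14a} M.~M. Prabhakaran and V.~M. Prabhakaran. Tension bounds
for information complexity. arXiv:1408.6285, 2014.

\bibitem[PP14b]{PP14b} V.~M. Prabhakaran and M.~M. Prabhakaran. Assisted common
information with an application to secure two-party sampling. \emph{IEEE Trans.
Inform. Theory} 60(6), 2014.

\bibitem[PP16]{PP16} M.~M. Prabhakaran and V.~M. Prabhakaran. R\'enyi
information complexity and an information theoretic characterization of the
partition bound. \emph{ICALP}, 2016.

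\bibitem[RR15]{RR15} S.~Natarajan Ramamoorthy and A.~Rao. How to compress
asymmetric communication. \emph{CCC}, 2015.

\bibitem[RRP16]{RRP16} S.~Rajakrishnan, Sundara Rajan S and V.~Prabhakaran.
Lower bounds for interactive function computation via Wyner common information.
arXiv:1602.02390, 2016.

\bibitem[RT12]{RT12} P.~Raghavendra and N.~Tan. Approximating CSPs with global
cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.

\bibitem[She16]{She16} A.~Sherstov. Compressing interactive communication under
product distributions. \emph{FOCS}, 2016.

\bibitem[Smy02]{Smy02} C.~Smyth. Reimer's inequality and Tardos' conjecture.
\emph{STOC}, 2002.

\bibitem[Yan91]{Yan91} M.~Yannakakis. Expressing combinatorial optimization
problems by linear programs. \emph{J. Comput. Syst. Sci.} 43(3), 1991.

\end{thebibliography}

\appendix
\section{Proofs of Claim~\ref{clm:race} and Lemma~\ref{lem:product}}
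\label{app:proofs}

\begin{proof}[Proof of Claim~\ref{clm:race}]
Fix $v$. View its addresses as an $N\times N$ array, where $a=(a^0,a^1)$ lies in
row $a^0$ and column $a^1$. Call $a$ \emph{exposed} if $\sigma(a)<\infty$, and
let $h$ be the number of exposed addresses.

We first bound $\E h$. A bit whose probability of being $1$ lies outside
$[\frac14,\frac34]$ has entropy less than $\frac56$. The transcript stopped at
$\sigma(a)$ is a function of $(\Pi,Y_{-v})$. Therefore
$I(Y_v[a];\Pi|Y_{-v})\ge\frac16\Pr[\sigma(a)<\infty]$. The entries of $Y$ are
independent and $b\le2k2^{-9k}N^2$, so
\begin{equation}\label{eq:h}
\E h\le6\,I(Y_v;\Pi|Y_{-v})\le6\,I(Y;\Pi)\le12k\,2^{-8k}N^2 .
\end{equation}

Let $\alpha_s$ be the distribution of $A_v$ given $\cF_s$. It equals the
distribution of $A_v$ given $\Pi_{\le s}$. Let $\alpha_s^0,\alpha_s^1$ be its
two marginals. Call $a$ \emph{light at time $s$} if
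\[ \alpha_s(a)\le\frac\lambda N\min\big(\alpha_s^0(a^0),\alpha_s^1(a^1)\big). \]
Thus $\tau_v$ is the first time at which $A_v$ is not light. Only Alice's bits
change $\alpha_s$, and only Bob's bits change the distribution of $Y_v$ given
$\cF_s$. Neither $\sigma_v$ nor $\tau_v$ is $0$. So these two times cannot be
finite and equal, and on the event in the claim $A_v$ is light at time
$\sigma_v$. The probability of that event is therefore at most
\begin{equation}\label{eq:sum}
\sum_a\E\Big[\one[\text{$a$ is exposed, and is light at time $\sigma(a)$}]\
\alpha_{\sigma(a)}(a)\Big].
\end{equation}

Let $n=2^{-4k}N$, which is a positive integer. Order the exposed addresses by
$\sigma(a)$, breaking ties lexicographically. Call an exposed address
\emph{early} if it is among the first $n$ in its row, and \emph{late} otherwise.
Whether $a$ is early or late is determined at time $\sigma(a)$.

For early addresses in \eqref{eq:sum}, use
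$\alpha_{\sigma(a)}(a)\le\frac\lambda N\Pr[A_v^0=a^0\mid\cF_{\sigma(a)}]$.
Their total contribution is at most
\[ \frac\lambda N\,\E\big[\#\{a\text{ early}:a^0=A_v^0\}\big]
\le\frac{\lambda n}N . \]
For late addresses, use the other marginal. The late addresses of one column lie
in distinct rows, and each of those rows has more than $n$ exposed addresses.
So their total contribution is at most
\[ \frac\lambda N\,\E\big[\#\{a\text{ late}:a^1=A_v^1\}\big]
\le\frac{\lambda\,\E h}{Nn}. \]
By \eqref{eq:h} and $\lambda=2^{2k}$, the two bounds add up to at most
$(1+12k)2^{-2k}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
Let $\phi(t)=t\ln t-t+1\ge0$, and put
$D=\sum_i\E\phi(K_i)=\sum_i\E[K_i\ln K_i]$. The left side of the lemma is at
most $1$, so we may assume $D\le1/16$. Define
\[ u_i=\min(K_i,2)-1,\qquad U=\sum_iu_i,\qquad V=\sum_iu_i^2,\qquad
G=\frac U2-\frac V4 . \]
We have $\phi''\ge\frac12$ on $(0,2]$, and $\phi'\ge\frac12$ on $[2,\infty)$.
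Hence $u_i^2\le4\phi(K_i)$ and $(K_i-2)_+\le2\phi(K_i)$. Since
$\E u_i=-\E(K_i-2)_+$, this gives $\E V\le4D$, $\E U\ge-2D$ and $\E G\ge-2D$.

Recall that $\ln(1+t)\ge t-t^2$ for $t\ge-\frac12$. Using it with $t=u_i/2$,
and then expanding the last product over subsets of $[m]$,
\[ \E\,e^G\le\E\prod_i\Big(1+\frac{u_i}2\Big)\le\E\prod_i\frac{1+K_i}2=1 . \]
Therefore $\E[e^G-1-G]\le2D$. Put $H=\min(1,(-G)_+)$. Then $e^G-1-G\ge H^2/3$,
and so $\E H\le\sqrt{6D}$.

If $V\le\frac14$, then every $u_i\ge-\frac12$, and
\[ \prod_iK_i\ge\prod_i(1+u_i)\ge e^{U-V}\ge1+2G-\frac V2 . \]
In this case $(1-\prod_iK_i)_+\le2H+V/2$. If $V>\frac14$, the same quantity is
at most $1\le4V$. In both cases it is at most $2H+4V$, and
\[ \E[2H+4V]\le2\sqrt{6D}+16D\le(2\sqrt6+4)\sqrt D\le9\sqrt D . \qedhere \]
\end{proof}

\end{document}
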